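# Point Identification of Treatment Effects by Implicit Generative Models of Unbounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative methods for partial identification bound a treatment effect by its extremes over the neural causal models that reproduce the data. Restricting the search to neural models looks harmless, because networks are universal approximators. We ask what this restriction does to the bounds when the variables are continuous. We answer for tanh networks with one uniform latent variable per maximal confounded clique. Our results hold for almost all true weights, in every graph whose cliques have distinct representatives, which includes all graphs with chordal confounding. If the search ranges over all multilayer perceptrons, of any width and depth, the observational distribution determines every mechanism. All bounds then collapse to a point, even in the bow graph. If skip connections are allowed, the identified set of the average treatment derivative is a point or the whole real line, and we give the graphical criterion that decides which. The proofs combine the corners of the latent cube with the Ax–Schanuel theorem.

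## 1 Introduction

Under hidden confounding, observational data often leave a range of treatment effects possible. Bounds on that range are useful to a decision-maker when their width reflects the data and the stated causal assumptions. They can mislead when it reflects the model class used to compute them.

Balazadeh, Syrgkanis and Krishnan (2022) compute bounds by optimizing over generative networks that follow the causal graph. They assume that the true structural causal model (SCM) is such a network, and on that basis they replace the search over all SCMs by a search over network weights. They prove that the resulting bounds are asymptotically tight for linear models. For discrete variables, the replacement is justified by Xia et al. (2021).

We ask which effects remain unidentified after this replacement, when the variables are continuous and the networks may be arbitrarily large. Consider the bow graph, where $T=f(U)$ and $Y=g(T,U)$. The mechanisms
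$$g(t,u)+c\,(t-f(u)),\qquad c\in\mathbb R,\tag{1}$$
all generate the same distribution, and they shift the average treatment derivative by $c$. The sharp bounds are therefore infinite. A tanh perceptron can approximate (1) as closely as we like. Yet we show that, for almost all true weights, no pair of perceptrons generates the same distribution with a different effect.

The reason is that the latent cube has corners, and these remain visible in the observed distribution. Near a corner, two generators of the same distribution differ by a volume-preserving change of coordinates. A transcendence theorem forces this change of coordinates to be a network itself, and the graph then forces it to be trivial. We obtain the following results.

- The observational distribution determines the map from latent to observed variables, among tanh models of any size and connectivity (Theorem 1). We assume neither monotonicity nor injectivity.
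- Among multilayer perceptrons it determines all mechanisms, and hence all counterfactuals (Theorem 2).
- With skip connections, the effect is identified exactly when neither the outcome nor any of its ancestors can recompute the natural treatment and check it against its own inputs (Theorem 3).
- With bounded weights, the Wasserstein-constrained bounds shrink to a point at a polynomial rate, even in graphs where the sharp bounds are infinite (Corollary 1).

## 2 Problem Setup & Background

**Data generating model.** Let $\mathcal G$ be an acyclic directed mixed graph on scalar variables $V_1,\dots,V_d$, numbered in topological order. Two of them are the treatment $T$ and the outcome $Y$. Let $C_1,\dots,C_k$ be the maximal cliques of the bidirected part, where an unconfounded node is a clique by itself. Put $L(i)=\{l:i\in C_l\}$.

**Definition 1** ($\mathcal G$-constrained model; Xia et al., 2021; Balazadeh et al., 2022). The latent vector $U$ is uniform on $Q=[0,1]^k$, and
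$$V_i=f_i(V_{\mathrm{pa}(i)},U_{L(i)}).$$
The $f_i$ are the *mechanisms*. Substituting them into one another gives $V=F(U)$, and we call $F$ the *reduced form*.

Replacing some of the $U_l$ by $1-U_l$ changes no observational or counterfactual distribution. We call this a *reflection*.

**Treatment effects.** Let $Y_t(u)$ be the outcome when the mechanism of $T$ is replaced by the constant $t$. Fix doses $t_0\ne t_1$. The average treatment effect and the average treatment derivative are
$$\mathrm{ATE}=\mathbb E[Y_{t_1}-Y_{t_0}],\qquad \mathrm{ATD}=\mathbb E\big[\partial_tY_t(U)|_{t=T(U)}\big].$$
The uniform average treatment derivative of Balazadeh et al. equals $\mathrm{ATE}/(t_1-t_0)$, so our statements about the ATE cover it.

**Partial identification.** Let $P$ be the true observational distribution.

**Definition 2** (Identified set). For a function class $\mathcal C$ and an effect $\psi$, let $I_{\mathcal C}(\psi)$ be the set of values of $\psi$ over all $\mathcal G$-constrained models that have mechanisms in $\mathcal C$ and generate $P$.

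The population program of Balazadeh et al. (their eq. 6) returns the endpoints of this set. Given an empirical distribution $P^n$ and a parameter set $\Theta$, their finite-sample program is
$$\Big(\min_{\vartheta\in\Theta}\psi(\vartheta),\ \max_{\vartheta\in\Theta}\psi(\vartheta)\Big)\quad\text{subject to}\quad W_1(P_\vartheta,P^n)\le\alpha_n.\tag{2}$$

## 3 Related Work

**Neural partial identification.** For finite domains, Xia et al. (2021) show that neural and graphical identifiability agree. Their neural causal hierarchy theorem says that observational data determine all interventional distributions only on a null set of models. In our setting, the data do so for almost every model. Hu et al. (2021) and Zhu et al. (2026) develop other generative bounding methods. The closest theory is that of Tan, Blanchet and Syrgkanis (2024). They use growing Lipschitz ReLU networks, and place the limit points of each estimated bound between a sharp Lipschitz bound and the true effect. That guarantee does not determine the neural identified set.

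**Identification through the model class.** Torgovitsky (2015) and Nasr-Esfahany, Alizadeh and Shah (2023) identify counterfactuals in particular graphs, assuming monotone or bijective mechanisms. Kivva et al. (2022) identify piecewise affine generators with Gaussian mixture priors under injectivity conditions. Fang and Liang (2026) study model-based identification in restricted families of stochastic networks. We compare the truth against an entire universal class, with no restriction on the competitor's size or weights.

**Identifiability of networks.** Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) recover tanh networks from their input–output maps. Our Lemma 1 is a form of the last of these results. The new difficulty is that the inputs are unobserved. Our dimension count for differentials follows the method of Ax (1971) and Kirby (2010). Lemma 3 is a curved version of a standard fact about polyhedral cones (Barvinok, 2002). The closure in Definition 4 resembles the deterministic closure of Geiger, Verma and Pearl (1990).

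## 4 Identified Sets of Implicit Generative Models

Section 4.1 defines the network classes. Section 4.2 determines their identified sets, and Section 4.3 draws the consequences for program (2).

### 4.1 Network classes

**Definition 3** (Tanh networks). On any $\mathbb R^s$, let $\mathcal L_0=\mathcal N_0$ be the affine functions, and put
$$\mathcal L_{m+1}=\operatorname{span}\{1,\ \tanh g: g\in\mathcal L_m\},\qquad \mathcal N_{m+1}=\mathcal N_m+\operatorname{span}\{\tanh g:g\in\mathcal N_m\}.$$
Then $\mathcal L=\bigcup_m\mathcal L_m$ is the class of multilayer perceptrons, and $\mathcal N=\bigcup_m\mathcal N_m$ is the class of feedforward networks with arbitrary skip connections.

Both classes are universal approximators, and $\mathcal L\subset\mathcal N$. The logistic sigmoid gives the same classes. We make two assumptions throughout.

**Assumption 1.** There are distinct nodes $r(1),\dots,r(k)$ with $r(l)\in C_l$.

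The directed edges are unrestricted. The assumption holds whenever the bidirected part is chordal: take the first vertex of each maximal clique in a perfect elimination ordering. It also holds for bidirected cycles, and hence for every graph on at most four nodes.

**Assumption 2.** Each true mechanism is a fully connected tanh perceptron with an affine output and at least two hidden layers. Its first hidden layer has at least two units, and at least as many units as the mechanism has inputs.

We fix any such architecture and write $\theta$ for its weights and biases. "Almost every" refers to Lebesgue measure on $\theta$. Competing models are not subject to Assumption 2.

### 4.2 Identification results

**Theorem 1** (Reduced form). *For almost every $\theta$, every $\mathcal G$-constrained model with mechanisms in $\mathcal N$ that generates $P$ has the true reduced form, up to a reflection.*

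The proof is in Appendices A and B. The reduced form alone does not determine causal effects, since all the models in (1) share it. What remains undetermined depends on the network class.

**Theorem 2** (Collapse). *For almost every $\theta$, every $\mathcal G$-constrained model with mechanisms in $\mathcal L$ that generates $P$ has the true mechanisms, up to a reflection. All counterfactual distributions are therefore determined, and $I_{\mathcal L}(\mathrm{ATD})$ and $I_{\mathcal L}(\mathrm{ATE})$ are single points.*

See Appendix C for the proof. With skip connections, the mechanisms in (1) become available. They work because $Y$ can recompute $T$. The next definition extends this idea to any graph.

**Definition 4** (Audit). Fix a node $i$. Recursively in topological order, a node $j<i$ is *reproducible at $i$* if

- $L(j)\subseteq L(i)$, and
- each parent of $j$ is a parent of $i$ or is reproducible at $i$.

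Node $i$ *audits* $T$ if there is a directed path $T\to\cdots\to p\to i$, possibly with $p=T$, whose nodes other than $i$ are all reproducible at $i$.

This condition can be checked in polynomial time. Below, $Y$ counts as one of its own ancestors.

**Theorem 3** (Graphical criterion). *For almost every $\theta$, the following hold.*

*(a) Suppose no ancestor of $Y$ audits $T$. Then every $\mathcal G$-constrained model with mechanisms in $\mathcal N$ that generates $P$ has the true functions $T(u)$ and $Y_t(u)$, up to a reflection. In particular, $I_{\mathcal N}(\mathrm{ATD})$ and $I_{\mathcal N}(\mathrm{ATE})$ are single points.*

*(b) Suppose some ancestor of $Y$ audits $T$. Then $I_{\mathcal N}(\mathrm{ATD})=\mathbb R$, and $I_{\mathcal N}(\mathrm{ATE})$ contains an open interval around the true value.*

The proof is in Appendix D.

**Remark.** Every other node on an auditing path shares a latent variable with $i$. In case (b), the path therefore forms a hedge, the obstruction to nonparametric identification of Shpitser and Pearl (2006). Many graphs have a hedge and no audit, as Section 5 shows.

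### 4.3 Consequences for the bounding algorithm

**Corollary 1.** *For almost every $\theta$, the following holds. Let $\Theta$ be a compact parameter set, for any tanh architecture, that contains a representation of the true model. Suppose that the architecture consists of perceptrons, or that no ancestor of $Y$ audits $T$. Let $\psi$ be the ATD or the ATE, and suppose $W_1(P,P^n)\le\alpha_n\to0$. Then both bounds in (2) lie within $C\alpha_n^\gamma$ of the true effect, for constants $C,\gamma>0$ independent of $n$.*

*For any sequence $\Theta_1,\Theta_2,\dots$ of such sets, there are $m_n\to\infty$ such that the bounds computed over $\Theta_{m_n}$ also converge to the true effect.*

The proof is in Appendix E. In the graphs of Theorem 3(b), the sharp ATD bounds over all SCMs are infinite, while the perceptron bounds shrink to a point. So tightness fails for these generators even when they are correctly specified.

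**Remark.** The collapse is not uniform in the weights. As $\varepsilon\to0$, the function $\tanh(\varepsilon x)/\varepsilon$ tends to $x$ in $C^1$ on compact sets, so perceptrons with growing weights can imitate skip connections (cf. Petersen, Raslan and Voigtlaender, 2021). In the graphs of Theorem 3(b), any radius $\alpha_n>W_1(P,P^n)$ therefore gives infinite ATD bounds over all of $\mathcal L$. Letting the sample size grow first gives a point, and letting the network class grow first gives the whole line.

## 5 Examples

The first four graphs below are those in Figure 1 of Balazadeh et al. (2022). All seven satisfy Assumption 1.

| Graph | Has a hedge | Auditor | $I_{\mathcal L}(\mathrm{ATD})$ | $I_{\mathcal N}(\mathrm{ATD})$ |
|---|---|---|---|---|
| Back-door: $X\to T\to Y$, $X\to Y$ | no | none | point | point |
| Front-door: $T\to X\to Y$, $T\leftrightarrow Y$ | no | none | point | point |
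| Instrument: $X\to T\to Y$, $T\leftrightarrow Y$ | yes | none | point | point |
| Leaky mediation: $T\to X\to Y$, $T\leftrightarrow Y\leftrightarrow X$ | yes | $Y$ | point | $\mathbb R$ |
| Bow: $T\to Y$, $T\leftrightarrow Y$ | yes | $Y$ | point | $\mathbb R$ |
| Instrument with the extra edge $X\to Y$ | yes | $Y$ | point | $\mathbb R$ |
| $T\to Y$, $T\leftrightarrow Y\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow T$ | yes | none | point | point |

In the instrument graph, $Y$ cannot recompute $T$ because it does not see $X$. In leaky mediation, $Y$ sees both latent variables, so it can recompute $T$ and then $X$. The last graph has $k=d$, and $P$ has a density. Thus the collapse also occurs for data with full-dimensional support.

## 6 Conclusion, Limitations and Future Work

For continuous variables, assuming that the true SCM is a tanh generator is an identifying assumption, however large the networks may be. Narrow bounds from such a generator need not mean that the graph and the data are informative.

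Our results use the latent structure of Definition 1. They do not cover additional private noise at confounded nodes, or graphs that violate Assumption 1. The activation also matters. Balazadeh et al. leave it unspecified, and Theorem 2 fails for ReLU perceptrons, which represent (1) exactly. Finally, we give no explicit values for the constants in Corollary 1. We therefore make no claim about how much of the collapse occurs at practical sample sizes.

## A Preliminary Lemmas

We rely on two published results.

**Ax (1971, Theorem 3).** If analytic germs $\zeta_1,\dots,\zeta_N$ at a point of $\mathbb R^s$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta,e^{\zeta})\ge N+\operatorname{rank}\nabla\zeta$. The rank is the generic rank of the Jacobian.

**Sussmann (1992).** If finitely many nonconstant real affine functions $g_b$ are distinct up to sign, then $1$ and the $\tanh g_b$ are linearly independent.

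Writing $y_1,\dots,y_s$ for the coordinates, we use Ax's theorem in the form
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,\zeta,e^{2\zeta})\ge s+N.\tag{3}$$
To obtain (3), choose reals $\kappa_j$ such that the $\kappa_jy_j$ and the $2\zeta_i$ are still independent. Each choice has to avoid only countably many values. Ax's theorem gives transcendence degree at least $2s+N$, and removing the $e^{\kappa_jy_j}$ loses at most $s$.

An *atom* is a function $\tanh g$ with $g\in\mathcal N$ nonconstant. We identify two atoms that differ by a sign.

**Lemma 1.** *The constant $1$, the coordinates and the atoms form a basis of $\mathcal N$.*

*Proof.* They span $\mathcal N$ by definition. Take finitely many nonconstant $g_b\in\mathcal N$, distinct up to sign. Extend them to a finite list in which each member is an affine combination of the coordinates and of tanh of earlier members. Choose rational multiples $\zeta_1,\dots,\zeta_N$ of members, independent over $\mathbb Q$ modulo constants, such that each member is an integer combination of the $\zeta_j$ plus a real constant.

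The tanh of each member is a rational function of $e^{2\zeta}$. Hence every $\zeta_j$ lies in $\mathbb C(y,e^{2\zeta})$, and (3) shows that $y$ and $e^{2\zeta}$ are algebraically independent. A linear relation among $1$, $y$ and the $\tanh g_b$ therefore remains true when $y$ and $\zeta$ vary independently. The coefficients of $y$ must vanish, and the others vanish by Sussmann's result. ∎

A basis element *occurs* in $g$ if its coefficient is nonzero. The *depth* of $g$ is the least $m$ with $g\in\mathcal N_m$. Uniqueness of the expansion gives
$$\tanh z\text{ occurs in }g\quad\Longrightarrow\quad\operatorname{depth}z<\operatorname{depth}g.\tag{4}$$

Let $A$ be the set of hidden units of the true model. Unit $a$ has bias $b_a$, pre-activation $z_a$ and value $h_a=\tanh z_a$. We view $z_a$ and $h_a$ as functions of $u\in\mathbb R^k$. "First layer" and "last layer" always refer to the hidden layers of one mechanism. Put
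$$D=\det\big(\partial F_{r(l)}/\partial u_{l'}\big)_{l,l'},\qquad \partial_q=\sum_aq_a\,\partial/\partial b_a\quad(q\in\mathbb Q^A).$$

**Lemma 2.** *Almost every $\theta$ has the following properties.*

*(G1) The weights are nonzero and have distinct absolute values. Each input of a mechanism is an affine combination of that mechanism's first-layer pre-activations. The $z_a$ are independent over $\mathbb Q$ modulo constants, so the $h_a$ are distinct atoms.*

*(G2) $F$ takes distinct values at the vertices of $Q$. If $u\in Q$ and $F(u)=F(v)$ for a vertex $v$, then $\nabla F(u)$ has rank $k$.*

*(G3) For every nonzero $q\in\mathbb Q^A$, the matrix with rows $(\nabla g,\partial_qg)$, for $g\in\{F_1,\dots,F_d,D\}$, has a minor of size $k+1$ that is not identically zero in $u$.*

*Proof.* **(G1).** For almost every $\theta$ the weights are algebraically independent over $\mathbb Q$. This gives the first claim. It also gives the second, because the first-layer matrices then have full column rank.

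For the third, order the units topologically and suppose the claim holds for the units before $a$. By Lemma 1, the functions $1$, $u_l$ and $h_b$ with $b<a$ are linearly independent. Expand each $z_b$ with $b\le a$ in these functions. A nonzero coefficient of a nonconstant function is a weight into unit $b$, possibly multiplied by an output weight. These monomials differ for different $b$. So no rational combination involving $z_a$ is constant.

**(G2).** A nonzero analytic function vanishes only on a null set. To verify an analytic nonvanishing condition almost everywhere, one example therefore suffices.

Choose $l(i)\in L(i)$ for every node, with $l(r(l))=l$. Call a model *decoupled* if each mechanism has the form $f_i=g_i(u_{l(i)})$ with $g_i'>0$, the weights on its other inputs being zero. Take a decoupled model whose remaining weights are all positive. It shows that the following hold on an open set of full measure:

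- $F$ separates the vertices;
- $D\neq0$ at every vertex;
- $\partial f_i/\partial b_a\ne0$ at every vertex, for every first-layer unit $a$ of node $i$.

We work on that set. Fix a vertex $v$ and a nonempty set $J$ of latent indices, and let $C_J=\bigcup_{l\in J}C_l$. For $u\in\mathbb R^k$ differing from $v$ exactly on $J$, put
$$H_i(\theta,u_J)=f_i(F_{\mathrm{pa}(i)}(v),u_{L(i)})-F_i(v),\qquad i\in C_J.$$
Given $i$, pick $l\in J\cap L(i)$ and a first-layer unit $a$ of node $i$. Add $\varepsilon$ to the weight from $u_l$ to $a$, and subtract $\varepsilon u_l$ from $b_a$. This leaves $H_j$ unchanged for $j<i$. It changes $H_i$ at rate $(u_l-v_l)\,\partial f_i/\partial b_a\neq 0$, the derivative being taken at $v$. Thus $H$ is a submersion. By parametric transversality, for almost every $\theta$, zero is a regular value of $H(\theta,\cdot)$ for all $v$ and $J$.

Now suppose $F(u)=F(v)$ with $u\ne v$, and let $J$ be the set on which they differ. Let $M(u)=(\partial f_i/\partial u_l)$, with parents held fixed. It has the same rank as $\nabla F(u)$, because the two differ by a unipotent factor. Since $H=0$ at $u$, the block of $M(u)$ with rows $C_J$ and columns $J$ has rank $|C_J|$. Assumption 1 gives $|C_J|\ge|J|$, so this block is square and invertible.

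The remaining rows vanish on the columns $J$ and agree with the corresponding rows of $M(v)$. Since $M(v)$ has rank $k$, they have rank at least $k-|J|$. Hence $M(u)$ has rank $k$.

**(G3).** There are countably many $q$, so one example for each suffices. In a decoupled model put $\lambda_i=\partial_qg_i/g_i'$, and note that $D=\prod_lg_{r(l)}'$. Suppose the matrix has rank $k$ everywhere. Its last column is then the combination of the others with coefficients $\lambda_{r(l)}$. The rows of $F_i$ and of $D$ give, respectively,
$$\lambda_i=\lambda_{r(l(i))}\ \text{ for all }i,\qquad \sum_l\lambda_{r(l)}'(u_l)\equiv0.\tag{5}$$
Pick a node $i$ on whose units $q$ is not identically zero, choosing one of the $r(l)$ if possible. It suffices to make $\lambda_i$ non-affine. If $i$ is some $r(l)$, this contradicts the second equation in (5). Otherwise every $\lambda_{r(l)}$ is zero, and it contradicts the first.

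Set the biases of node $i$ to zero. Then $\lambda_i$ is even, so we need only make it nonconstant. There are two cases.

*Case 1: $q$ is nonzero on some unit of node $i$ beyond the first layer.* Take such a unit $a$ in the deepest possible layer. Keep positive weights on one chain from input to output through $a$, and set all other weights to zero. Then $\lambda_i=\sum_bq_b/z_b'$, summed along the chain. The term for $a$ is $q_a/(ch')$, where $h$ is the preceding unit and $c$ is the connecting weight. No other nonzero term depends on $c$. Since $h$ is bounded and increasing, $h'$ is nonconstant. So $\lambda_i$ is nonconstant for some $c>0$.

*Case 2: within node $i$, $q$ is supported on the first layer.* Take two first-layer units $a,b$ with $q_a\ne0$. Feed $h_a+h_b$ into a single positive chain. With input weights $c_a,c_b>0$,
$$\lambda_i(x)=\frac{q_a\operatorname{sech}^2(c_ax)+q_b\operatorname{sech}^2(c_bx)}{c_a\operatorname{sech}^2(c_ax)+c_b\operatorname{sech}^2(c_bx)}.$$
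This is nonconstant when $c_a\ne c_b$ and $q_ac_b\ne q_bc_a$. ∎

From now on, $\theta$ satisfies (G1)–(G3).

## B Proof of Theorem 1

Let $\tilde f_i\in\mathcal N$ be the mechanisms of a model that generates $P$, and let $\tilde F$ be its reduced form. We write $w$ for its latent coordinates. We first relate $\tilde F$ to $F$ near the vertices, and then extend the relation to all of $\mathbb R^k$.

A *corner of order $m$* is a function near $0\in\mathbb R^k$ of the form $\rho\prod_{j=1}^m\mathbf 1\{\chi_j>0\}$. Here the *amplitude* $\rho$ and the $\chi_j$ are analytic, $\chi_j(0)=0$, and the gradients $\nabla\chi_j(0)$ are linearly independent.

**Lemma 3.** *Suppose $\mathbf 1\{y_1>0,\dots,y_k>0\}$ equals a finite sum of corners almost everywhere near $0$. Then one of the corners has order $k$. If only one does, its amplitude is identically $\pm1$, and on each coordinate hyperplane one of its $\chi_j$ vanishes identically.*

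*Proof.* By continuity, the identity holds at every point near $0$ outside the zero sets of the $y_l$ and the $\chi_j$. We take the jump of both sides across $\{y_k=0\}$.

If none of a corner's $\chi_j$ vanishes identically on this hyperplane, its jump is zero almost everywhere. Otherwise exactly one does, by independence of the gradients, and that function is $y_k$ times a nonvanishing function. The other $\chi_j$ restrict to functions with independent gradients. The jump is then, up to sign, a corner of order $m-1$ on the hyperplane, with amplitude the restriction of $\rho$.

Repeating this for $y_{k-1},\dots,y_1$ gives $1=\sum_b\epsilon_b\rho_b(0)$, where $b$ indexes the corners. The coefficients $\epsilon_b\in\{0,\pm1\}$ do not depend on the amplitudes. A nonzero $\epsilon_b$ requires order $k$, and requires one of the corner's $\chi_j$ to vanish on $\{y_k=0\}$.

Away from the zero sets, we may differentiate the original identity any number of times. Taking jumps again gives $\sum_b\epsilon_b\,\partial^\nu\rho_b(0)=0$ for every multi-index $\nu\ne0$. Thus $\sum_b\epsilon_b\rho_b\equiv1$. This proves the claims about order and amplitude. Permuting the coordinates gives the claim about every hyperplane. ∎

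**Lemma 4.** *For each vertex $v$ of $Q$, there are a vertex $\tilde v$ and an analytic map $\Psi$ near $\tilde v$ such that*
$$\Psi(\tilde v)=v,\qquad\tilde F=F\circ\Psi,\qquad|\det\nabla\Psi|=1.$$
*Each $\Psi_l-v_l$ vanishes, near $\tilde v$, on one of the hyperplanes $\{w_j=\tilde v_j\}$.*

*Proof.* Put $x=F(v)$. By (G2), the fiber of $F$ over $x$ in $Q$ is finite, and $F$ is bi-Lipschitz near each of its points. So there are a neighborhood $O$ of $x$ and a constant $C$ such that each ball of radius $\varepsilon$ in $O$ has probability at most $C\varepsilon^k$.

Let $w$ be an interior point of $Q$ with $\tilde F(w)\in O$. Apply this bound to balls around $\tilde F(w)$ and rescale by $\varepsilon$. Fatou's lemma gives
$$\operatorname{vol}\{y:|\nabla\tilde F(w)y|<1\}\le C.$$
Hence $\det(\nabla\tilde F^\top\nabla\tilde F)$ has a uniform positive lower bound at such points. By continuity, $\tilde F$ is an immersion at every point of its fiber over $x$ in $Q$, including boundary points. This fiber is therefore finite too.

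Near $x$, each model now expresses $P$ as a finite sum of measures, one for each point of its fiber. Each measure has a density on a $k$-dimensional analytic submanifold through $x$. Let $S$ be the submanifold given by $F$ near $v$. By analyticity, each of the others either agrees with $S$ near $x$ or meets it in a set of zero $k$-dimensional measure.

Restrict both sums to $S$, and use $u$ as a coordinate on $S$. Each surviving term is a corner at $v$ with positive amplitude. Its order is the number of coordinates of the fiber point that lie in $\{0,1\}$. The point $v$ contributes the indicator of an orthant. By (G2), the other terms from $F$ have order less than $k$. Lemma 3 shows that some vertex $\tilde v$ contributes a term from $\tilde F$.

This holds for each of the $2^k$ distinct points $F(v)$, and $Q$ has only $2^k$ vertices. So $\tilde v$ is the only vertex in the fiber of $\tilde F$ over $x$. Define $\Psi=F^{-1}\circ\tilde F$ locally. The amplitude of the term from $\tilde v$ is $|\det\nabla\Psi^{-1}|$, and the second part of Lemma 3 gives the remaining claims. ∎

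**Lemma 5.** *The maps in Lemma 4 are restrictions of a single map $\Psi:\mathbb R^k\to\mathbb R^k$ whose components lie in $\mathcal N$.*

*Proof.* Fix $v$, and regard all functions, including $w=\Psi^{-1}(u)$, as germs at $v$. Write $\tilde F$ as a finite feedforward network with pre-activations $\tilde z_b$. Let $\Lambda$ and $\tilde\Lambda$ be the $\mathbb Q$-spans of the $z_a$ and of the $\tilde z_b$, modulo constants. Define
$$K_1=\mathbb C(u,(e^{2z_a})_a),\qquad K_2=\mathbb C(w,(e^{2\tilde z_b})_b),$$
and let $K$ be the field they generate. Each $K_j$ contains the pre-activations of its network. The functions $F_i$ lie in both fields. So does $D$: since $|\det\nabla\Psi|=1$, it equals the corresponding minor of $\nabla\tilde F(w)$ up to sign.

Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb C$, and let $\Omega_j$ be the span of $\mathrm dK_j$. Then $\Omega=\Omega_1+\Omega_2$. In characteristic zero, the dimension of each of these spaces is the transcendence degree of the corresponding field. For an integer combination $z$ of pre-activations, put
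$$\omega(z)=\frac{\mathrm d(e^{2z})}{2e^{2z}}-\mathrm dz\in\Omega.$$
This map is additive and vanishes on constants. It therefore extends to a $\mathbb Q$-linear map on $\Lambda+\tilde\Lambda$.

We have $\mathrm d\tanh z=(1-\tanh^2z)(\mathrm dz+\omega(z))$. By induction over the units, $\Omega_1$ is spanned by the $\mathrm du_l$ and $\omega(\Lambda)$, and $\Omega_2$ is spanned by the $\mathrm dw_l$ and $\omega(\tilde\Lambda)$. The same induction gives
$$\mathrm dg=\sum_l\frac{\partial g}{\partial u_l}\,\mathrm du_l+\sum_a\frac{\partial g}{\partial b_a}\,\omega(z_a)\tag{6}$$
for each $g=h_a$. Hence (6) holds for $F_i$ and $D$, which are polynomials in the $h_a$ with coefficients free of the hidden biases.

By (G1) and (3), the $\mathrm du_l$ and $\omega(z_a)$ form a basis of $\Omega_1$. Also by (3), $\dim\Omega\ge k+\dim(\Lambda+\tilde\Lambda)$. With $\Lambda_0=\Lambda\cap\tilde\Lambda$, it follows that
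$$\dim(\Omega_1\cap\Omega_2)\le(k+\dim\Lambda)+(k+\dim\tilde\Lambda)-\dim\Omega\le k+\dim\Lambda_0.\tag{7}$$

Suppose $\Lambda_0\ne\Lambda$. Choose a nonzero $q\in\mathbb Q^A$ such that $\sum_an_aq_a=0$ for every rational combination $\sum_an_az_a\in\Lambda_0$. Consider the $K$-linear map
$$\Omega_1\to K^{k+1},\qquad\sum_l\xi_l\,\mathrm du_l+\sum_a\eta_a\,\omega(z_a)\ \mapsto\ \Big(\xi,\ \sum_aq_a\eta_a\Big).$$
It vanishes on the span of $\omega(\Lambda_0)$, a subspace of $\Omega_1\cap\Omega_2$ of dimension $\dim\Lambda_0$. By (7), the image of $\Omega_1\cap\Omega_2$ has dimension at most $k$. But this intersection contains the $\mathrm dF_i$ and $\mathrm dD$. By (6), their images are the rows of the matrix in (G3), which has rank $k+1$ over $K$. This is a contradiction.

Therefore $\Lambda\subseteq\tilde\Lambda$, and each $z_a\circ\Psi$ is the germ of a function in $\mathcal N$. By (G1), each $u_l$ is an affine combination of the $z_a$. So each $\Psi_l$ extends to a function in $\mathcal N$. The identities of Lemma 4 extend with it, by analyticity.

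It remains to show that this extension does not depend on $v$. Since $\Psi$ is a local diffeomorphism, the $h_a\circ\Psi$ are distinct atoms. The function $\tilde F_i$ is an affine combination of those in the last layer of node $i$, with the true output weights as coefficients. These weights have distinct absolute values. By Lemma 1, $\tilde F_i$ thus determines each of these atoms, including its sign, and hence its pre-activation. Repeating the argument layer by layer determines every $z_a\circ\Psi$, and therefore $\Psi$. ∎

Write $\hat g=g\circ\Psi$. For a set $S$ of nodes and a set $J$ of latent indices, define the vector space
$$B(S,J)=\{f(\hat F_S,w_J):f\in\mathcal N\}.$$

**Lemma 6.** *Let $B=B(S,J)$.*

*(i) Only coordinates in $J$ occur in elements of $B$. If an atom $\tanh z$ occurs in an element of $B$, then either $z\in B$, or the atom is $\hat h_a$ for a last-layer unit $a$ of a node in $S$.*

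*(ii) Suppose $\hat z_a\in B$ for a last-layer unit $a$ of node $j$. Then $B$ contains all inputs of $j$, namely $\hat F_p$ for $p\in\mathrm{pa}(j)$ and $\Psi_l$ for $l\in L(j)$.*

*Proof.* The space $B$ is spanned by $1$, $\hat F_S$, $w_J$ and the functions $\tanh z$ with $z\in B$. Lemma 1 then gives (i). For (ii), every atom of the preceding layer occurs in $\hat z_a$, and none of them is a last-layer atom. By (i), their pre-activations lie in $B$. Continue down to the first layer and apply (G1). ∎

*Proof of Theorem 1.* Since $\hat F_i=\tilde F_i=\tilde f_i(\hat F_{\mathrm{pa}(i)},w_{L(i)})$, the last-layer atoms of node $i$ occur in an element of $B(\mathrm{pa}(i),L(i))$. Lemma 6 gives
$$\Psi_l\in B(\mathrm{pa}(i),L(i))\qquad\text{for every }i\in C_l.\tag{8}$$

We use this to show that $\Psi$ is triangular. For $g\in\mathcal N$, define a set $X(g)$ of latent indices recursively. It consists of the indices of the coordinates that occur in $g$, together with $X(z)$ for each atom $\tanh z$ that occurs in $g$ and is not a last-layer atom $\hat h_a$. The recursion terminates by (4).

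The functions with $X(g)\subseteq L(i)$ form a vector space closed under tanh. It contains $1$, $w_{L(i)}$ and every $\hat F_p$, so it contains the space in (8). Therefore
$$X(\Psi_l)\subseteq\bigcap_{i\in C_l}L(i)=\{l\},$$
where the equality holds because $C_l$ is a maximal clique.

Thus $\Psi_l$ is a function of $w_l$ and of last-layer atoms $\hat h_a$ with $\operatorname{depth}\hat z_a<\operatorname{depth}\Psi_l$. Let such a unit $a$ belong to node $j$. By (4) and (G1), all inputs of $j$ have smaller depth than $\hat z_a$. Continuing through the ancestors of $j$, we find that $\hat h_a$ is a function of components $\Psi_{l'}$ of smaller depth than $\Psi_l$. Number the latent variables in order of nondecreasing depth of $\Psi_l$. By induction, $\Psi_l$ depends only on $w_1,\dots,w_l$.

It follows that $\prod_l\partial\Psi_l/\partial w_l=\pm1$. No factor before the last depends on $w_k$, so $\Psi_k$ is affine in $w_k$ with a nowhere vanishing slope. In particular, $\Psi_k$ is not constant on any hyperplane $\{w_j=\text{const}\}$ with $j\ne k$.

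Apply the last claim of Lemma 4 to a vertex with $v_k=0$ and to one with $v_k=1$. It shows that $\Psi_k$ equals $0$ on one of the hyperplanes $\{w_k=0\}$ and $\{w_k=1\}$, and equals $1$ on the other. Hence $\Psi_k$ is $w_k$ or $1-w_k$. Its derivative is $\pm1$, so the same argument applies in turn to $k-1,\dots,1$. Thus $\Psi$ is a reflection. ∎

## C Proof of Theorem 2

Reflections preserve $\mathcal L$ and $\mathcal N$. By Theorem 1, we may therefore assume here and in Appendix D that $\tilde F=F$ and $\Psi$ is the identity.

Fix a node $i$, and let $\operatorname{ev}f=f(F_{\mathrm{pa}(i)},u_{L(i)})$. Then $\operatorname{ev}\tilde f_i=\operatorname{ev}f_i=F_i$.

We first show that $\operatorname{ev}$ is injective on each $\mathcal L_m$. For $m=0$, the functions $1$, $F_{\mathrm{pa}(i)}$ and $u_{L(i)}$ are linearly independent by Lemma 1 and (G1). For $m\ge1$, write $f=c_0+\sum_bc_b\tanh g_b$, with the $g_b\in\mathcal L_{m-1}$ nonconstant and distinct up to sign. By induction, the $\operatorname{ev}g_b$ are also nonconstant and distinct up to sign. If $\operatorname{ev}f=0$, Lemma 1 makes every coefficient zero.

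Next we show that the two mechanisms have the same number of layers. Let $f_i$ have $m$ hidden layers, and let $\tilde f_i\in\mathcal L_{\tilde m}$. If an atom $h_a$ of node $i$ occurs in an element of $\operatorname{ev}(\mathcal L_s)$, then Lemma 1 gives $s\ge1$ and $z_a\in\operatorname{ev}(\mathcal L_{s-1})$. Apply this $m$ times, starting from $F_i\in\operatorname{ev}(\mathcal L_{\tilde m})$. We find that $\tilde m\ge m$, and that the first-layer pre-activations of node $i$ lie in $\operatorname{ev}(\mathcal L_{\tilde m-m})$.

These pre-activations are unbounded on $\mathbb R^k$, because their latent weights are nonzero and the parents are bounded. Every function in $\mathcal L_s$ with $s\ge1$ is bounded. Hence $\tilde m=m$, and injectivity gives $\tilde f_i=f_i$. ∎

## D Proof of Theorem 3

Fix a node $i$, and let $R$ be the set of its parents that are not reproducible at $i$. For each reproducible node $j$, define $\varphi_j(x_R,u_{L(i)})\in\mathcal N$ recursively from the true mechanism $f_j$. Substitute $\varphi_p$ for each reproducible parent $p$ of $j$. Every other parent $p$ of $j$ lies in $R$, and we substitute $x_p$ for it. Then
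$$F_j=\varphi_j(F_R,u_{L(i)}).\tag{9}$$

**Lemma 7.** *If $f\in\mathcal N$ and $f(F_R,u_{L(i)})\equiv0$, then $f\equiv0$.*

*Proof.* Put $B=B(R,L(i))$. We claim that a node $j<i$ with a last-layer pre-activation in $B$ is reproducible at $i$. We use induction on $j$. By Lemma 6(ii), all inputs of $j$ lie in $B$. Lemma 6(i) then gives $L(j)\subseteq L(i)$. It also shows that each parent of $j$ either lies in $R$ or has a last-layer pre-activation in $B$. In the second case that parent is reproducible by induction. This proves the claim.

Consequently, no node of $R$ has a last-layer pre-activation in $B$. By Lemma 1, the functions $1$, $u_{L(i)}$, $F_R$ and the atoms $\tanh z$ with $z\in B$ are linearly independent.

We now prove the lemma by induction on the depth of $f$. Write $f$ as an affine function plus $\sum_bc_b\tanh g_b$, where the $g_b$ have smaller depth, are nonconstant and are distinct up to sign. By induction, the $g_b(F_R,u_{L(i)})$ are nonconstant elements of $B$ that are distinct up to sign. The independence just shown makes all coefficients of $f$ zero. ∎

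*Proof of Theorem 3(a).* Let $V_j^t(u)$ be the true value of node $j$ under the intervention $T=t$. We show, in topological order, that the competing model gives the same value at each ancestor $i$ of $Y$. This is clear for $i=T$.

For $i\ne T$, put $\Delta=\tilde f_i-f_i$. Substitute $\varphi_p$ into $\Delta$ for each reproducible parent $p$ of $i$. By (9) and $\tilde F=F$, the resulting function of $(x_R,u_{L(i)})$ vanishes at $(F_R,u_{L(i)})$. By Lemma 7, it vanishes identically.

The formula $\varphi_p$ uses the mechanism of a node only if that node starts a directed path to $p$ consisting of reproducible nodes. Since $i$ does not audit $T$, the mechanism of $T$ is not used. All other structural equations hold under the intervention, so $V_p^t=\varphi_p(V_R^t,u_{L(i)})$. Hence $\Delta(V^t_{\mathrm{pa}(i)},u_{L(i)})=0$, which completes the induction. The natural treatments agree because $\tilde F=F$. ∎

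*Proof of Theorem 3(b).* Let an ancestor $i$ of $Y$ audit $T$ along the path $T\to\cdots\to p\to i$. For $c\in\mathbb R$, replace $f_i$ by
$$f_i+c\,\big(x_p-\varphi_p(x_R,u_{L(i)})\big)\in\mathcal N.$$
By (9), the reduced form does not change.

Put $e(t,u)=V_p^t-\varphi_p(V_R^t,u_{L(i)})$, so that $e(T(u),u)=0$. Let $\Gamma(t,u,s)$ be the outcome of the true model under $T=t$ when $s$ is added to the mechanism of node $i$. The modified response is $\Gamma(t,u,c\,e(t,u))$. Therefore
$$\mathrm{ATD}_c=\mathrm{ATD}_0+c\,\mathbb E\big[\partial_s\Gamma(T,U,0)\,\partial_te(T,U)\big],$$
$$\frac{d}{dc}\mathrm{ATE}_c\Big|_{c=0}=\mathbb E\big[\partial_s\Gamma(t_1,U,0)\,e(t_1,U)-\partial_s\Gamma(t_0,U,0)\,e(t_0,U)\big].$$
Both expectations are analytic in $\theta$. It remains to find one $\theta$ at which both are nonzero.

Choose a directed path from $i$ to $Y$. Set all first-layer weights to zero, except those that carry the edges of $T\to\cdots\to p$ and of $i\to\cdots\to Y$. Make all remaining weights positive. Then $f_i$ and $\varphi_p$ are constant, $\partial_te>0$, and $\partial_s\Gamma(t,u,0)$ is a positive constant. Both expectations are nonzero here, and hence for almost every $\theta$. Varying $c$ proves the claim. ∎

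## E Proof of Corollary 1

Let $\psi^*$ be the true effect, and enclose $\Theta$ in a compact box $\bar\Theta$. For a multi-index $\nu$, let $\mu_\nu(\vartheta)$ be the difference between the $\nu$-th moments of $P_\vartheta$ and $P$. These distributions have a common compact support. So all the $\mu_\nu$ vanish exactly when $P_\vartheta=P$, and in that case $\psi(\vartheta)=\psi^*$ by Theorem 2 or Theorem 3(a).

The function $\psi$ and all the $\mu_\nu$ extend holomorphically to one complex neighborhood of $\bar\Theta$. A decreasing sequence of complex analytic sets is eventually constant on each compact set. Hence finitely many of the $\mu_\nu$ have the same common zeros in $\bar\Theta$ as the whole family. Let $\mu$ be the sum of their squares.

The Łojasiewicz inequality states that if $g$ and $\mu$ are analytic near a compact box, and $g$ vanishes at every zero of $\mu$ in the box, then $|g|\le C|\mu|^{\gamma/2}$ there for some $C,\gamma>0$. Apply it to $g=\psi-\psi^*$. Monomials are Lipschitz on the common support, so
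$$|\psi(\vartheta)-\psi^*|\le C'\,W_1(P_\vartheta,P)^\gamma\qquad\text{on }\bar\Theta.$$
The true model is feasible in (2), and every feasible $\vartheta$ satisfies $W_1(P_\vartheta,P)\le2\alpha_n$. This proves the first claim.

For the second, let $C_m$ and $\gamma_m$ be the constants for $\Theta_m$. Choose $m_n\to\infty$ slowly enough that $C_{m_n}\alpha_n^{\gamma_{m_n}}\to0$. ∎
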